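\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\nl}[1]{\|#1\|_\lambda}

\begin{document}
\title{A Short Proof of Linear Convergence for\\ Accelerated Distributed Aggregative Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits DAGT-HB and DAGT-NES, two momentum methods for distributed aggregative optimization. Liu, Chen, Cai and Xu obtained their $R$-linear convergence by bounding four coupled errors for each method and applying the Jury criterion to a quartic. We give one short proof for both methods. Each is gradient descent on the global cost, with a perturbation whose size over time is at most an explicit multiple $\theta$ of the size of the steps. For step size $\alpha$ and smoothness constant $L_1$, the descent inequality then gives linear convergence whenever $\theta+\alpha L_1/2<1$. This condition covers the whole of the earlier parameter ranges, on which we also recover the earlier rates, and it admits every momentum coefficient below one.
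\end{abstract}

\section{Introduction}
In many networked tasks, such as placing warehouses or steering a formation, the cost of an agent depends on its own decision and on an average over all agents. Li, Xie and Hong \cite{LXH} formulated the cooperative version of this problem as distributed aggregative optimization. They solved it by distributed aggregative gradient tracking (DAGT), and proved linear convergence through the spectral radius of a $3\times3$ comparison matrix.

The heavy ball method \cite{Polyak} and Nesterov's method \cite{Nes83} are the usual ways to add momentum to such an iteration. For consensus optimization, Xin and Khan \cite{XK} analysed heavy ball gradient tracking with a comparison matrix. Liu, Chen, Cai and Xu \cite{LCCX} added both kinds of momentum to DAGT, obtaining DAGT-HB and DAGT-NES, and showed that both converge $R$-linearly. For each method, their proof derives four coupled error recursions, searches for a positive test vector for the resulting $4\times4$ matrix, and applies the Jury criterion to its characteristic polynomial. The Nesterov case also uses a second matrix. There is a journal version \cite{LCCXC}, but all our comparisons refer to the arXiv text \cite{LCCX}. An accelerated aggregative method for directed graphs is given in \cite{CWFZC}.

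Other ways to analyse tracking methods are well established. Nedi\'c, Olshevsky and Shi \cite{NOS} use exponentially weighted sequence norms and a small-gain argument; see \cite{TCX} for a recent sharp analysis of this type. Objective descent is combined with tracking estimates in \cite{DLS,CCS}. Carnevale, Mimmo and Notarstefano \cite{CMN} view a distributed algorithm as a singular perturbation of a centralized one, and obtain convergence when an added relaxation parameter is small enough. In the centralized setting, the descent analysis of heavy ball goes back to Zavriev and Kostyuk \cite{ZK} (see also \cite{iPiano}), and momentum methods are related to inexact gradient descent in \cite{KMT}.

We borrow the weighted norms and the small-gain step from \cite{NOS}, the descent idea from \cite{ZK}, and the one-step tracking estimates from \cite{LXH}, and we prove what we use of them. The simplification comes from one observation: momentum and both tracking errors are driven by the steps $x_{k+1}-x_k$ alone. If the steps are left unexpanded, these errors can be bounded one after another, and the decrease of the cost pays for all of them. No coupled system has to be solved. The contributions are the following.
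\begin{enumerate}
\item We prove linear convergence of both methods from a single estimate (Lemma 3 and Theorem 1). The proof uses no comparison matrix, Perron--Frobenius theory or Jury criterion.
\item The resulting condition allows every momentum coefficient below one, with a step size independent of the strong convexity constant.
\item We deduce Theorems 1 and 2 of \cite{LCCX} on their entire parameter ranges and with their rates (Theorem 2). The matrices of \cite{LCCX} appear only here, because they define those ranges. Remark 2 records the corrections that the printed statements need.
\end{enumerate}

Section II fixes the setting and Section III proves convergence. Section IV recovers the ranges and rates of \cite{LCCX}, and Section V concludes.

\section{Preliminaries and Problem Setup}
\subsection{Basic Notations}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $r(M)$ for the spectral radius of $M$. For a vector sequence $a=(a_k)$, a weight $\lambda\in(0,1]$ and a horizon $J\ge0$, put
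\[
\Delta a_k=a_{k+1}-a_k,\qquad
\nl{a}=\Big(\sum_{k=0}^{J}\lambda^{-2k}\|a_k\|^2\Big)^{1/2}.
\]
The quantity $\nl{a}$ is finite and satisfies the triangle inequality. We write $X\preceq Y$ if $X\le Y+C$ for an \emph{additive} constant $C\ge0$ that does not depend on $J$. It may depend on $\lambda$, the problem, the parameters and the initial point.

\subsection{Graph Theory}
The $N$ agents communicate over a graph with nonnegative weight matrix $A$. Let
\[
K_N=\tfrac1N\mathbf 1_N\mathbf 1_N^\top,\qquad \cA=A\otimes I_d,\qquad \cK=K_N\otimes I_d,\qquad \rho=\|A-K_N\|.
\]
Both $\cK$ and $I-\cK$ are orthogonal projections. If $A$ is doubly stochastic, then $\cA\cK=\cK\cA=\cK$ and $\|\cA\|\le1$.

\subsection{Problem Formulations}
Agent $i$ holds a decision $x_i\in\mathbb R^{n_i}$ and differentiable maps $f_i:\mathbb R^{n_i}\times\mathbb R^d\to\mathbb R$ and $\phi_i:\mathbb R^{n_i}\to\mathbb R^d$. The problem is
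\begin{equation}\label{prob}
\min_x\ f(x)=\sum_{i=1}^N f_i\Big(x_i,\frac1N\sum_{j=1}^N\phi_j(x_j)\Big).
\end{equation}
For $u=\operatorname{col}(u_1,\dots,u_N)\in\mathbb R^{Nd}$, the vectors $\phi(x)$, $\nabla_1f(x,u)$ and $\nabla_2f(x,u)$ stack the values $\phi_i(x_i)$ and the two partial gradients of $f_i$ at $(x_i,u_i)$. The matrix $\nabla\phi(x)$ is the transposed Jacobian of $\phi$. Define
\[
G(x,u)=\nabla_1f(x,u)+\nabla\phi(x)\cK\nabla_2f(x,u).
\]
By the chain rule,
\begin{equation}\label{chain}
\nabla f(x)=G(x,\cK\phi(x)).
\end{equation}

\textbf{Definition 1:} We say that $x_k\to x^*$ $R$-linearly with rate $\lambda\in(0,1)$ if $\lambda^{-k}\|x_k-x^*\|$ is bounded.

We work in the setting of \cite{LCCX}, with positive constants $m,L_1,L_2,L_3$.

\textbf{Assumption 1:} $A$ is doubly stochastic and $\rho<1$.

\textbf{Assumption 2:} $f$ is $m$-strongly convex, and $\nabla f$ and $G$ are $L_1$-Lipschitz.

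\textbf{Assumption 3:} $\|\nabla_2f(x,u)-\nabla_2f(x',u')\|\le L_2(\|x-x'\|+\|u-u'\|)$ for all $x,x',u,u'$.

\textbf{Assumption 4:} Each $\phi_i$ is $L_3$-Lipschitz. Hence so is $\phi$, and $\|\nabla\phi(x)\|\le L_3$.

Let $x^*$ be the minimizer of \eqref{prob}. Assumption 2 gives $m\le L_1$ and the textbook inequalities \cite{Nes04}
\begin{gather}
f(x+v)\le f(x)+\nabla f(x)^\top v+\tfrac{L_1}{2}\|v\|^2,\label{descent}\\
\tfrac m2\|x-x^*\|^2\le f(x)-f(x^*)\le\tfrac1{2m}\|\nabla f(x)\|^2.\label{PL}
\end{gather}
We need two more standard facts.

\textbf{Lemma 1:} Under Assumption 2 and for $\alpha>0$, the map $T(x)=x-\alpha\nabla f(x)$ is $q$-Lipschitz, where $q=\max\{1-m\alpha,\ L_1\alpha-1\}$.

\begin{IEEEproof}
If $f$ is $C^2$, the Jacobian of $T$ is symmetric with spectrum in $[1-L_1\alpha,1-m\alpha]\subseteq[-q,q]$. In general, mollify $f$. This preserves $m$ and $L_1$, and the gradients converge pointwise.
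\end{IEEEproof}

\textbf{Lemma 2:} If $0\le\sigma<\lambda$ and $\|a_{k+1}\|\le\sigma\|a_k\|+\|p_k\|$ for all $k\ge0$, then $\nl{a}\preceq\nl{p}/(\lambda-\sigma)$.

\begin{IEEEproof}
Shifting the index gives $\lambda\nl{a}\le\lambda\|a_0\|+\nl{(a_{k+1})_k}\le\lambda\|a_0\|+\sigma\nl{a}+\nl{p}$.
\end{IEEEproof}

\section{DAGT-HB and DAGT-NES}
Fix $\alpha>0$ and $\beta,\gamma\ge0$, and consider the iteration
\begin{align}
y_k&=x_k+\gamma(x_k-x_{k-1}),\label{ity}\\
x_{k+1}&=y_k+\beta(x_k-x_{k-1})-\alpha\big[\nabla_1f(y_k,u_k)+\nabla\phi(y_k)s_k\big],\label{itx}\\
u_{k+1}&=\cA u_k+\phi(y_{k+1})-\phi(y_k),\label{itu}\\
s_{k+1}&=\cA s_k+\nabla_2f(y_{k+1},u_{k+1})-\nabla_2f(y_k,u_k).\label{its}
\end{align}
The points $x_{-1},x_0$ are arbitrary, $u_0=\phi(y_0)$ and $s_0=\nabla_2f(y_0,u_0)$. The case $\gamma=0$ is DAGT-HB. The case $\beta=0<\gamma$ is DAGT-NES, where any prescribed $y_0$ is obtained by a suitable choice of $x_{-1}$.

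Let $v_k=x_{k+1}-x_k$ be the step, and let $w_k$ be its deviation from an exact gradient step:
\begin{equation}\label{w}
w_k=x_{k+1}-T(x_k)=v_k+\alpha\nabla f(x_k).
\end{equation}

\subsection{Auxiliary Results}
The algorithm enters the convergence proof through one estimate. For $\lambda>\rho$, define
\begin{equation}\label{theta}
\kappa(\lambda)=\frac{L_3(L_1+L_2+L_2L_3)}{\lambda-\rho}+\frac{2L_2L_3^2}{(\lambda-\rho)^2},\qquad
\theta(\lambda)=\frac{\beta+q\gamma}{\lambda}+\alpha\kappa(\lambda)\Big(1+\gamma+\frac\gamma\lambda\Big).
\end{equation}

\textbf{Lemma 3:} Under Assumptions 1--4, $\nl{w}\preceq\theta(\lambda)\nl{v}$ for every $\lambda\in(\rho,1]$.

\begin{IEEEproof}
Both \eqref{itu} and \eqref{its} have the form $z_{k+1}=\cA z_k+\Delta h_k$ with $z_0=h_0$. Multiplying by $\cK$ shows that $\cK z_k=\cK h_k$ for all $k$. The disagreement $\tilde z_k=(I-\cK)z_k$ obeys
\[
\tilde z_{k+1}=(\cA-\cK)\tilde z_k+(I-\cK)\Delta h_k,
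\]
so $\nl{\tilde z}\preceq\nl{\Delta h}/(\lambda-\rho)$ by Lemma 2. Apply this to $u$ and then to $s$. Since $\Delta u_k=(\cA-I)\tilde u_k+\phi(y_{k+1})-\phi(y_k)$ has norm at most $2\|\tilde u_k\|+L_3\|\Delta y_k\|$, we get
\begin{equation}\label{track}
\nl{\tilde u}\preceq\frac{L_3}{\lambda-\rho}\nl{\Delta y},\qquad
\nl{\tilde s}\preceq\frac{L_2}{\lambda-\rho}\big((1+L_3)\nl{\Delta y}+2\nl{\tilde u}\big).
\end{equation}
By \eqref{chain} and the two identities $\cK z_k=\cK h_k$, the bracket in \eqref{itx} equals $\nabla f(y_k)+e_k$, where
\[
e_k=G(y_k,u_k)-G(y_k,\cK u_k)+\nabla\phi(y_k)\tilde s_k .
\]
Thus \eqref{track} gives $\nl{e}\le L_1\nl{\tilde u}+L_3\nl{\tilde s}\preceq\kappa(\lambda)\nl{\Delta y}$.

Finally, \eqref{itx} reads $w_k=T(y_k)-T(x_k)+\beta v_{k-1}-\alpha e_k$. By Lemma 1 and \eqref{ity},
\[
\|w_k\|\le(\beta+q\gamma)\|v_{k-1}\|+\alpha\|e_k\|,\qquad
\Delta y_k=(1+\gamma)v_k-\gamma v_{k-1}.
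\]
The claim follows, because $\nl{(v_{k-1})_k}\preceq\nl{v}/\lambda$ by Lemma 2 with $\sigma=0$.
\end{IEEEproof}

\subsection{Main Result}
Part (i) below gives convergence, and part (ii) identifies a rate. The two proofs are independent of each other.

\textbf{Theorem 1:} Let Assumptions 1--4 hold, and let $x_k$ be generated by \eqref{ity}--\eqref{its}.
\begin{enumerate}
\item[(i)] The iterates converge $R$-linearly to $x^*$ if
\begin{equation}\label{cond}
\theta(1)+\frac{\alpha L_1}{2}<1.
\end{equation}
\item[(ii)] The iterates converge $R$-linearly to $x^*$ with rate $\lambda$ if $\max\{\rho,q\}<\lambda<1$ and
\begin{equation}\label{rate}
\theta(\lambda)\Big(1+\frac{\alpha L_1}{\lambda-q}\Big)<1.
\end{equation}
\end{enumerate}

\begin{IEEEproof}
(i) Write $\theta=\theta(\lambda)$ and $\tau=(1-\lambda^2)/(2m\alpha)$. By \eqref{cond} and continuity, we can fix $\lambda\in(\rho,1)$ so close to $1$ that
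\begin{equation}\label{lead}
\theta-\big(1-\tfrac{\alpha L_1}{2}\big)+\tau(1+\theta)^2<0.
\end{equation}
Let $F_k=f(x_k)-f(x^*)$. Bound $F_{k+1}-F_k$ by \eqref{descent} and $(1-\lambda^2)F_k$ by \eqref{PL}. Since $\alpha\nabla f(x_k)=w_k-v_k$, the two bounds add up to
\[
\alpha(F_{k+1}-\lambda^2F_k)\le w_k^\top v_k-\big(1-\tfrac{\alpha L_1}{2}\big)\|v_k\|^2+\tau\|w_k-v_k\|^2 .
\]
Multiply by $\lambda^{-2k}$ and sum over $0\le k\le J$. The left side telescopes. With $t=\nl{v}$, Lemma 3 says $\nl{w}\le\theta t+C$, so the Cauchy--Schwarz inequality gives
\[
\alpha(\lambda^{-2J}F_{J+1}-\lambda^2F_0)\le(\theta t+C)t-\big(1-\tfrac{\alpha L_1}{2}\big)t^2+\tau\big((1+\theta)t+C\big)^2 .
\]
The right side is a quadratic in $t$ whose coefficients do not depend on $J$. Its leading coefficient is negative by \eqref{lead}, so it is bounded above. Hence $F_k=O(\lambda^{2k})$, and $\|x_k-x^*\|=O(\lambda^k)$ by \eqref{PL}.

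(ii) By \eqref{w} and Lemma 1, $\|x_{k+1}-x^*\|\le q\|x_k-x^*\|+\|w_k\|$. Hence $\nl{x-x^*}\preceq\nl{w}/(\lambda-q)$ by Lemma 2. Also $\|v_k\|\le\|w_k\|+\alpha L_1\|x_k-x^*\|$, so Lemma 3 gives
\[
\nl{w}\preceq\theta(\lambda)\Big(1+\frac{\alpha L_1}{\lambda-q}\Big)\nl{w}.
\]
By \eqref{rate}, $\nl{w}$ is bounded uniformly in $J$. So is $\nl{x-x^*}$, which is at least $\lambda^{-J}\|x_J-x^*\|$.
\end{IEEEproof}

\textbf{Remark 1:} Since $q\le1$ for $\alpha\le2/L_1$, condition \eqref{cond} holds for
\[
0<\alpha<\frac{2(1-\beta)}{L_1+2\kappa(1)}\quad\text{(DAGT-HB)},\qquad
0<\alpha<\frac{2(1-\gamma)}{L_1+2(1+2\gamma)\kappa(1)}\quad\text{(DAGT-NES)}.
\]
These intervals do not involve $m$, and they are nonempty for every momentum coefficient in $[0,1)$. Without the network term $\kappa(1)$, the first is the classical heavy ball range of \cite{ZK,iPiano}.

\textbf{Corollary 1:} If $\lambda$ is a rate given by Theorem 1, then $f(x_k)-f(x^*)=O(\lambda^{2k})$.

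\begin{IEEEproof}
Apply \eqref{descent} at $x^*$ with $v=x_k-x^*$.
\end{IEEEproof}

\section{Parameter Ranges and Rates}
We now check that Theorem 1 contains both theorems of \cite{LCCX}. Let $0<\alpha\le1/L_1$, so that $q=1-m\alpha\in[0,1)$, and put
\[
\ell=L_1(1+L_3),\qquad b=\beta+q\gamma,\qquad c=\alpha\gamma(m+\ell).
\]
Let $M$ be the nonnegative matrix with rows
\begin{align*}
M_1&=(q,\ b,\ \alpha L_1,\ \alpha L_3), & M_3&=(0,0,\rho,0)+L_3Y,\\
M_2&=(\alpha\ell,\ b+c,\ \alpha L_1,\ \alpha L_3), & M_4&=(0,0,2L_2,\rho)+L_2(1+L_3)Y,
\end{align*}
where $Y=(1+\gamma)M_2+(0,\gamma,0,0)$. For $\gamma=0$ it is the matrix $P$ formed from Lemmas 6--9 of \cite{LCCX}. For $\beta=0$ it is the matrix $Q$ formed from Lemmas 11--14 there.

Theorems 1 and 2 of \cite{LCCX} assert $R$-linear convergence when $H(\lambda)=\det(\lambda I-M)$ satisfies the five Jury inequalities, which together say that $r(M)<1$. The rate given in their proofs is $r(M)$. We use only the first of the five inequalities, $H(1)>0$.

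\textbf{Remark 2:} The statements printed in \cite{LCCX} must be read with the following corrections.
\begin{enumerate}
\item The restriction $\alpha\le1/L_1$ is used in the proofs there but is missing from the statements. It cannot be dropped (Example 1 in the Appendix).
\item The expanded coefficients in (47) and (84) there are not those of $H$. With the printed coefficients both statements are false (Examples 2 and 3), so we use $H$ itself.
\item Entries $(4,1)$ and $(4,3)$ of the display (40) there have a factor $L_3$ where Lemma 9 and (42) there have $L_2$. We follow the latter.
\end{enumerate}
Also, $\rho<1$ is stated as a lemma there and as an assumption here. Nothing is lost, since $\rho\ge1$ forces $r(M)\ge M_{33}>1$. As in the theorem statements of \cite{LCCX}, we do not specify the constant in front of the geometric rate.

\textbf{Theorem 2:} Let Assumptions 1--4 hold and let $0<\alpha\le1/L_1$. Then $H(1)>0$ if and only if
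\begin{equation}\label{old}
\beta+\gamma+\alpha(1+2\gamma)\kappa(1)<\frac{m}{m+\ell},
\end{equation}
which holds for all sufficiently small $\alpha,\beta,\gamma$. In that case \eqref{cond} holds, and $x_k\to x^*$ $R$-linearly with a rate $\lambda_*\le r(M)$.

\begin{IEEEproof}
Let $\lambda>\max\{\rho,q\}$ and $\eta=(1+\gamma)\lambda+\gamma$. In $\lambda I-M$, subtract $(1+\gamma)L_3$ times row 2 from row 3, and $(1+\gamma)L_2(1+L_3)$ times row 2 from row 4. This gives
\begin{equation}\label{red}
H(\lambda)=\det\begin{bmatrix}
\lambda-q&-b&-\alpha L_1&-\alpha L_3\\
-\alpha\ell&\lambda-b-c&-\alpha L_1&-\alpha L_3\\
0&-L_3\eta&\lambda-\rho&0\\
0&-L_2(1+L_3)\eta&-2L_2&\lambda-\rho
\end{bmatrix}.
\end{equation}
Clear the last two entries of column 2 by adding $z_3$ times column 3 and $z_4$ times column 4, where
\[
z_3=\frac{L_3\eta}{\lambda-\rho},\qquad z_4=\frac{L_2((1+L_3)\eta+2z_3)}{\lambda-\rho}.
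\]
Since $L_1z_3+L_3z_4=\kappa(\lambda)\eta$, this replaces $b$ by $b+\alpha\kappa(\lambda)\eta=\lambda\theta(\lambda)$. The matrix is now block triangular, and
\[
H(\lambda)=\lambda(\lambda-q)(\lambda-\rho)^2\,[1-\Psi(\lambda)],\qquad
\Psi(\lambda)=\theta(\lambda)\Big(1+\frac{\alpha\ell}{\lambda-q}\Big)+\frac c\lambda .
\]
So $H(1)>0$ means $\Psi(1)=(1+\ell/m)(\theta(1)+m\alpha\gamma)<1$, which is \eqref{old}. As $\ell>m$, it implies $\theta(1)<1/2$, and hence \eqref{cond}.

For the rate, note that $\Psi(\lambda)\to\infty$ as $\lambda\downarrow\max\{\rho,q\}$. Therefore $\Psi(\lambda_*)=1$ for some $\lambda_*\in(\max\{\rho,q\},1)$. This $\lambda_*$ is an eigenvalue of $M$, so $\lambda_*\le r(M)$. It satisfies \eqref{rate} because $\ell>L_1$ and $c\ge0$, and Theorem 1(ii) applies.
\end{IEEEproof}

\textbf{Remark 3:} At $\lambda=\lambda_*$, the positive vector $z=(\lambda\theta(\lambda)/(\lambda-q),1,z_3,z_4)^\top$ is annihilated by the matrix in \eqref{red}, so $Mz=\lambda_*z$. Thus $M$ has operator norm $\lambda_*$ for the norm $\max_i|\xi_i|/z_i$, and $r(M)=\lambda_*<1$. The other four Jury inequalities are therefore redundant, and for $\alpha\le1/L_1$ the ranges of \cite{LCCX} are exactly those given by \eqref{old}. In particular they are nonempty, and they confine the momentum coefficient below $m/(m+\ell)$, whereas Remark 1 allows any value below one.

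\section{Conclusion}
DAGT-HB and DAGT-NES are gradient descent with a perturbation controlled by their own steps. This single estimate yields the convergence theorems and rates of \cite{LCCX}, together with larger parameter ranges. Like the bounds of \cite{LCCX}, ours certify convergence in the presence of momentum and do not show that momentum improves the worst-case rate.

\section{Appendix}
The following examples justify Remark 2 and are not used in the proofs. Take $N=2$, scalar decisions, $\phi_i=0$, $f_i(x_i,u_i)=\omega_ix_i^2/2$ and $A=\rho I+(1-\rho)K_2$. Assumptions 1--4 hold with $m=\min_i\omega_i$, $L_1=\max_i\omega_i$ and any $L_2,L_3>0$. We evaluate each polynomial at $L_2=L_3=0$. If its roots lie in the open unit disc, they stay there for small positive $L_2,L_3$, so the Jury inequalities hold.

\textbf{Example 1:} Let $(\omega_1,\omega_2)=(4,16)$, $\rho=0$ and $\alpha=1/4>1/L_1$. At zero momentum $H(\lambda)=\lambda^4$, and the printed coefficients (47) and (84) of \cite{LCCX} give $\lambda^3(\lambda-\frac12)$ and $\lambda^4$. All three are stable, but each iteration multiplies the second decision by $-3$. Both the stability of the polynomials and the instability of the iteration persist for small positive momentum.

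\textbf{Example 2:} Let $\omega_1=\omega_2=50$, $\rho=1/4$, $\alpha=1/100$ and $\beta=1$. The printed coefficients (47) give
\[
\lambda\big(\lambda^3-\tfrac{38}{25}\lambda^2+\tfrac{13}{16}\lambda-\tfrac3{32}\big).
\]
On the unit circle the cubic differs from $(\lambda-\frac12)^3$ by at most $\frac1{50}+\frac1{16}+\frac1{32}<\frac18$, so it is stable by Rouch\'e's theorem. But DAGT-HB is $x_{k+1}=\frac32x_k-x_{k-1}$, whose characteristic roots have modulus one.

\textbf{Example 3:} Let $\omega_1=\omega_2=1$, $\rho=0$, $\alpha=2/5$ and $\gamma=2$. The printed coefficients (84) give the stable polynomial $\lambda^2(\lambda-\frac15)(\lambda-\frac25)$. But DAGT-NES is $x_{k+1}=\frac95x_k-\frac65x_{k-1}$, whose characteristic roots have modulus $\sqrt{6/5}$.

\end{document}
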